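# Globally Optimal Attitude Control of a Rigid Body using Semidefinite Relaxations of Mesh-Independent Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum effort attitude control of a rigid body in a polynomial potential, discretized by a Lie group variational integrator, is a nonconvex polynomial optimization problem. Its standard sparse moment relaxation is shown to be exact on all sufficiently fine meshes, at an order independent of the number $N$ of time steps. The global optimum is therefore given by a semidefinite program of size $O(N)$. It is assumed that the shooting sensitivity matrix is nonsingular along every optimal maneuver of the continuous problem, that the rate and torque bounds are inactive, and, for an underactuated body only, that the optimal maneuver is unique. For a fully actuated body, the sensitivity condition holds on an open set of boundary conditions of full measure. One order serves each compact subset of this set, even where several maneuvers are optimal. For a nearly spherical body with nearly isotropic actuation in a weak potential, one order solves every rest to rest maneuver, half turns included. The order is not computed explicitly.

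## 1 Introduction

The computation of globally optimal attitude maneuvers is considered. A rigid body moves in an attitude dependent potential. It is to be steered between prescribed attitudes and angular momenta in a fixed time, with the least integral of the squared control torque.

This problem is nonconvex for a topological reason. Fix the initial state and the terminal momentum of a fully actuated body. If each terminal attitude were reached by only one optimal maneuver, that maneuver would depend continuously on the attitude, and $\mathrm{SO}(3)$ would be contractible. A method for all large angle maneuvers must therefore handle ties between different optimal maneuvers.

The problem is discretized with a Lie group variational integrator by Lee, Leok and McClamroch [1]. Their necessary conditions are solved by shooting on six initial multipliers, with work per iteration linear in the number $N$ of steps. The result is an extremal. It depends on the initial guess, and it need not be globally optimal.

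Moment relaxations of polynomial optimization problems are introduced in [2], and sparse versions in [3,4]. Teng, Jasour, Vasudevan and Ghaffari [5] observe that Lie group variational integrators have the polynomial chain structure that these relaxations require. They find numerically that a low order is usually exact, and similar observations are reported in [6]. At a fixed order the relaxation has size $O(N)$, and its chain structure gives $O(N)$ work per interior point iteration [7]. This yields a global method of linear size only if the order needed for exactness stays bounded as the mesh is refined.

Finite convergence of the dense hierarchy for a fixed nondegenerate problem is proved by Nie [8], using results of Marshall [9] and Scheiderer [10]. The order there depends on the problem, and hence on $N$. The sparse hierarchy may fail to be exact even when the dense one is exact. Its exactness is characterized in [11] by the existence of a suitable splitting of the objective. In continuous time, duality with Hamilton–Jacobi subsolutions [12] gives a hierarchy that converges asymptotically [13]. To our knowledge, none of this work gives exactness at an order independent of $N$.

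This paper proves such a result for the discretization of [1], with a polynomial potential, inactive bounds, and large $N$. The main hypothesis is that the sensitivity matrix $\Phi_{12}$ inverted in the shooting method is nonsingular along the optimal maneuvers of the continuous problem. Uniqueness of the optimal maneuver is assumed only for underactuated bodies.

Ties are the principal difficulty. If a $C^2$ subsolution certifies optimality, its differential is a multiplier for every optimal maneuver. These maneuvers start at the same state, so they must coincide. At a tie, a certificate therefore has to become singular at the ends of the time interval. We construct certificates whose coefficients blow up there while their degree stays bounded. The construction uses the initial multiplier of the shooting method as a coordinate system. It is combined with a form of the local–global principle of [9,10] that remains uniform when zeros collide.

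Section 2 gives the equations of motion. The relaxation and the main theorem are presented in Section 3, and the theorem is proved in Section 4. Large angle maneuvers of a nearly spherical body are treated in Section 5. Three technical lemmas are proved in the Appendix.

## 2 Equations of Motion for a Controlled Rigid Body

This section fixes the model and records the properties of the integrator that are used later. All norms are Euclidean or Frobenius norms, and $c,C$ denote positive constants that may change from line to line.

### 2.1 Rigid body model

The state is $x=(R,\Pi)\in X=\mathrm{SO}(3)\times\mathbb R^3\subset\mathbb R^{12}$, and
$$
\dot R=RS(\Omega),\qquad \dot\Pi=\Pi\times\Omega+M(R)+Bu,\qquad \Omega=J^{-1}\Pi. \tag{1}
$$
Here $S(a)b=a\times b$, the inertia $J$ is symmetric positive definite, and $B$ has linearly independent columns. The body is *fully actuated* if $B$ is invertible. The moment $M$ is assumed to be polynomial in the entries of $R$, as are the gravity and gravity gradient moments of [1]. We abbreviate (1) by $\dot x=f(x,u)$.

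Since $\frac{d}{dt}\|\Pi\|\le\|M\|+\|Bu\|$, controls bounded in $L^2$ give bounded trajectories. Weak convergence of the controls, with convergence of the initial states, gives uniform convergence of the trajectories.

### 2.2 Lie group variational integrator

With step $h$ and $J_d=\frac12\operatorname{tr}[J]I-J$, the integrator of [1] is
$$
R_k,F_k\in\mathrm{SO}(3),\qquad hS(\Pi_k)=F_kJ_d-J_dF_k^T, \tag{2}
$$
$$
R_{k+1}=R_kF_k,\qquad \Pi_{k+1}=F_k^T\Pi_k+h\big(M(R_{k+1})+Bu_{k+1}\big). \tag{3}
$$
Membership in $\mathrm{SO}(3)$ is imposed by $R^TR=I$ and $\det R=1$, which generate the ideal of polynomials vanishing on $\mathrm{SO}(3)$. We put $G_k=(F_k-I)/h$ and regard (2) as defining $\Pi_k$ as a linear function of $G_k$.

For $F_k$ near $I$, the inverse function theorem gives $F_k$ as a smooth function of $h\Pi_k$. We then identify $(R_k,F_k)$ with $x_k=(R_k,\Pi_k)$ and write
$$
x_{k+1}=\Psi(x_k,u_{k+1})=x_k+hf_h(x_k,u_{k+1}), \tag{4}
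$$
where $f_h$ is smooth in $(h,x,u)$ and $f_0=f$.

The integrator is reversible. The involution $\iota(R,F)=(RF,F^T)$ preserves $\|G\|$ and sends $\Pi$ to $-F^T\Pi$. Substitution in (3) shows that $u$ takes $x$ to $x'$ if and only if it takes $\iota x'$ to $\iota x$.

The integrator also respects time scaling. For $t>0$, put
$$
y=(R,p)=(R,t\Pi),\qquad \hat G=tG,\qquad \hat u=t^2u,\qquad s=h/t. \tag{5}
$$
These variables obey the same equations with step $s$ and moment $t^2M$, and $\frac s2\|\hat u\|^2=t^3\,\frac h2\|u\|^2$.

## 3 Convex Relaxation of the Discrete Optimal Control Problem

The continuous and discrete problems are stated first. The hypothesis on the sensitivity matrix is then introduced, followed by the relaxation and the main result.

### 3.1 Problem formulation

Fix $T>0$. A boundary condition is a pair $b=(x_0,x^d)\in X\times X$, and a *maneuver* is a trajectory from $x_0$ to $x^d$ in time $T$. The continuous problem is to minimize $\mathcal J(u)=\frac12\int_0^T\|u\|^2dt$ over all maneuvers.

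For $h=T/N$, the discrete problem is
$$
\mathcal J_N(b)=\min\sum_{k=0}^{N-1}\frac h2\|u_{k+1}\|^2
\quad\text{subject to (2), (3),}\quad \|G_k\|^2\le K^2,\quad \|u_k\|^2\le K^2. \tag{6}
$$
The pairs $(R_0,F_0)$ and $(R_N,F_N)$ are fixed by $b$, with $F_0$ and $F_N$ near $I$.

The constant $K$ is chosen below so that the bounds are inactive. A bound on $G_k$ is needed to select the physical solution of (2). For example, if $J$ is diagonal, the half turn $F=\mathrm{diag}[-1,-1,1]$ solves (2) with $\Pi=0$.

### 3.2 Necessary conditions and regular boundary conditions

Write covectors as $\lambda=(\lambda_R,\lambda_\Pi)$, using left trivialization. An *extremal* is a solution of Hamilton's equations for
$$
H(x,\lambda)=\langle\lambda,f(x,0)\rangle+\tfrac12\|B^T\lambda_\Pi\|^2,
$$
with control $u=B^T\lambda_\Pi$. Its sensitivity matrix is $\Phi_{12}=\partial x(T)/\partial\lambda(0)$.

A *discrete extremal* satisfies (4) and
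$$
\lambda_k=D_x\Psi^T\lambda_{k+1},\qquad u_{k+1}=B^T\lambda_{k+1,\Pi}. \tag{7}
$$
Up to sign and indexing, these are the necessary conditions of [1]. They imply that any variation of a discrete extremal through trajectories satisfies
$$
\delta\sum_{i=1}^{k}\tfrac h2\|u_i\|^2=\langle\lambda_k,\delta x_k\rangle-\langle\lambda_0,\delta x_0\rangle. \tag{8}
$$
Equations (4) and (7) form a smooth one step method consistent with Hamilton's equations. By the discrete Gronwall inequality, its iterates converge to the Hamiltonian flow, locally uniformly and with all derivatives in the initial data and parameters.

**Definition.** A boundary condition is *regular* if an optimal maneuver exists and every optimal maneuver is an extremal with nonsingular $\Phi_{12}$. If the body is underactuated, the optimal maneuver is also required to be unique.

**Lemma 1.** *Let the body be fully actuated.*

*(a) Optimal maneuvers exist and are extremals. Their states and multipliers are bounded when $b$ ranges over a compact set.*

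*(b) The regular boundary conditions form an open set of full measure. Regularity also persists under small changes of $J$, of $B$, and of $M$ in $C^2$.*

*(c) A regular $b$ has finitely many optimal maneuvers, and no two of them meet at a time in $(0,T)$.*

*Proof.* Every $H^2$ attitude curve is a trajectory, since (1) can be solved for $u$. A maneuver can be adapted to nearby data by multiplying $R(t)$ by $e^{S(\zeta(t))}$, with $\zeta$ a small cubic polynomial. The optimal cost is therefore finite and upper semicontinuous in $b$ and in the model. Weak compactness gives existence, and shows that limits of optimal maneuvers are optimal.

Along bounded trajectories the adjoint equation has the form
$$\dot\lambda_R=O(\|\lambda\|),\qquad \dot\lambda_\Pi=-J^{-1}\lambda_R+O(\|\lambda_\Pi\|).$$
On any fixed time interval it follows that
$$
\sup\|\lambda\|\le C\|\lambda_\Pi\|_{L^2}. \tag{9}
$$
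Otherwise normalized solutions would converge uniformly to a nonzero limit with $\lambda_\Pi=0$, and the integrated second equation would force $\lambda_R=0$. Estimate (9) excludes abnormal multipliers in the maximum principle and bounds the normal ones by the cost. This proves (a).

By (a), a limit of optimal maneuvers with singular $\Phi_{12}$ is another such maneuver, which gives openness. A boundary condition that is not regular is a critical value of $(x(0),\lambda(0))\mapsto(x(0),x(T))$. Sard's theorem completes (b).

For regular $b$, the initial multipliers of optimal maneuvers form a compact set of isolated points. If two optimal maneuvers meet at an interior time, their concatenation is optimal, hence an extremal. By (9), it shares its multiplier with each of them on a subinterval. The two maneuvers then coincide. ∎

Now let $b$ be regular, with optimal cost $\mathcal J^*$ and optimal extremals $(x^j,\lambda^j,u^j)$, $1\le j\le m$. Let $\mathcal J^j(t)$ be the cost accumulated by $x^j$ up to time $t$. For a trajectory on a subinterval of $[0,T]$, put
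$$\Delta(x)=\min\{1,\ \min_j\sup_t\|x(t)-x^j(t)\|\}.$$
Bounded smooth functions $W_0,W_1$ on $X$ are called *end costs* on $[t_0,t_1]$ if two conditions hold. First, every trajectory satisfies
$$
W_0(x(t_0))+\tfrac12\int_{t_0}^{t_1}\|u\|^2dt+W_1(x(t_1))\ \ge\ \mathcal J^*+c\,\Delta(x)^2, \tag{10}
$$
with equality for each $x^j$. Second, $W_0$ has value $\mathcal J^j(t_0)$ and differential $\lambda^j(t_0)$ at $x^j(t_0)$.

**Lemma 2.** *For regular $b$, every maneuver satisfies $\mathcal J(u)\ge\mathcal J^*+c\,\Delta(x)^2$. If $m=1$, there are end costs on $[0,T]$.*

*Proof.* The map $(x(0),u)\mapsto(x(0),x(T))$ is smooth on $X\times L^2$. It is a submersion at each optimal maneuver, because $\Phi_{12}$ is nonsingular. The second variation is the identity plus a compact operator, and it is nonnegative on the tangent space of the constraints. A null vector is the control of a linearized extremal with $\delta x(0)=\delta x(T)=0$, so it is zero. The second variation is therefore coercive, which gives quadratic growth near each $u^j$ in $L^2$.

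Every minimizing sequence has a subsequence converging weakly, with convergent norms, to some $u^j$. This convergence is strong. The cost thus exceeds $\mathcal J^*$ by a fixed amount outside these neighborhoods, which proves the first claim.

Let $m=1$. Choose compactly supported smooth functions $l_0,l_1$ that vanish at $x_0,x^d$ respectively, with differentials $\lambda(0),-\lambda(T)$ there. Choose bounded smooth $d_0,d_1$ that equal the squared distance near these points and are bounded below by a positive constant elsewhere. Put $W_i=l_i+Ad_i$.

For large $A$, coercivity on the kernel of the constraints makes the Hessian of the left side of (10) coercive on the whole tangent space of $X\times L^2$. Hence (10) holds on a neighborhood of the optimal pair $(x_0,u^1)$, and continues to hold there as $A$ increases. Suppose that, for a sequence $A\to\infty$, there were trajectories outside this neighborhood with left side at most $\mathcal J^*+1/A$. Their end points would converge to $b$, and their controls would converge strongly to $u^1$. This is a contradiction. ∎

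### 3.3 Semidefinite relaxation

Step $k$ involves the variables $(R_k,F_k,u_{k+1},R_{k+1},F_{k+1})$. Let $\mathcal Q_k(r)$ consist of the polynomials in these variables of the form
$$
\sum_\nu\gamma_\nu a_\nu^2+\sum_l e_lb_l, \tag{11}
$$
where $a_\nu,b_l$ are polynomials and every term has degree at most $2r$. Each $\gamma_\nu$ is $1$ or an inequality constraint of that step. Each $e_l$ is an equality constraint of that step, boundary conditions included.

The *relaxation of order $r$* minimizes
$$\sum_{k=0}^{N-1}\tfrac h2L_k(\|u_{k+1}\|^2)$$
over linear functionals $L_k$ on the polynomials of degree at most $2r$ in the variables of step $k$. The constraints are
$$
L_k(1)=1,\qquad L_k\ge0\text{ on }\mathcal Q_k(r),\qquad L_k=L_{k+1}\text{ on polynomials in }(R_{k+1},F_{k+1}). \tag{12}
$$
This is the sparse relaxation of [3,4], as used in [5,6]. It is a semidefinite program with $4N$ blocks, each of size at most $\binom{39+r}{r}$. Evaluation at a discrete maneuver is feasible, so the optimal value is at most $\mathcal J_N(b)$.

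**Theorem.** *Let $\mathcal C$ be a compact set of regular boundary conditions. Let $K$ be such that all optimal maneuvers of the continuous problem with $b\in\mathcal C$ satisfy $\|S(\Omega)\|<K$ and $\|u\|<K$. For every $n\ge2$ there are $r$ and $N_0$ such that the following hold for all $N\ge N_0$ and all $b\in\mathcal C$.*

*(a) The relaxation of order $r$ has optimal value $\mathcal J_N(b)$.*

*(b) Problem (6) has finitely many global minimizers, and its bounds are inactive at each of them.*

*(c) On polynomials of degree at most $n$, the optimal solutions of the relaxation are exactly the convex combinations of evaluations at these minimizers.*

In particular, if (6) has a unique minimizer, its controls are the first moments $L_k(u_{k+1})$. For a fully actuated body, Lemma 1 shows that a suitable $K$ always exists and that almost every boundary condition is covered.

## 4 Certificates of Global Optimality

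By compactness, it suffices to prove the theorem for large $N$ and for $b$ near a fixed $b^*\in\mathcal C$. The notation $x^j,\lambda^j,u^j,\mathcal J^*$ now refers to $b^*$, and limits are taken as $N\to\infty$ and $b\to b^*$. *Bounded* means bounded independently of $N$, $k$ and $b$. A family of smooth functions is *uniform* if each of its derivatives, including the zeroth, is bounded in this sense.

Since $\Phi_{12}$ is nonsingular, the inverse function theorem gives discrete extremals $(x^j_k,\lambda^j_k,u^j_k)$ with boundary condition $b$ that converge to the $m$ optimal extremals. They satisfy the bounds in (6) strictly. Their points are called *nodes*. Let $\mathcal J^j_k$ be their accumulated costs, and put $\bar{\mathcal J}=\min_j\mathcal J^j_N$.

The *defect* of a sequence of functions $\phi_k$ at step $k$ is
$$
\tfrac h2\|u\|^2+\phi_k(x)-\phi_{k+1}(\Psi(x,u)). \tag{13}
$$
Equations (7) say exactly that the defect is stationary along a trajectory when $d\phi_k(x_k)=\lambda_k$ for all $k$. We construct polynomials $\phi_k$ whose defects have the form (11) with bounded degree.

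### 4.1 Sums of squares of bounded degree

Two lemmas convert smooth certificates into polynomial ones. Neither requires the nodes to be separated. For nodes $z^1,\dots,z^m$ in a Euclidean space, define the *node polynomials*
$$
q_i(z)=\prod_{j=1}^m(z_i-z_i^j).
$$

**Lemma 3.** *Let $\phi_k$ be uniform on a fixed cube, with nodes $z_k^j$ in that cube and node polynomials $q_{k,i}$. For each $\eta>0$ and each integer $l$ there are polynomials $P_k$ of bounded degree and uniform functions $E_{k,i}$ such that*
$$
P_k=\phi_k+\sum_iq_{k,i}^2E_{k,i},\qquad \|E_{k,i}\|_{C^l}\le\eta. \tag{14}
$$
*Suppose also that $(\phi_{k+1}-\phi_k)/s_k$ is uniform and $(z^j_{k+1}-z^j_k)/s_k$ is bounded, for some numbers $s_k>0$. Then $(E_{k+1,i}-E_{k,i})/s_k$ can also be taken uniform, with $C^l$ norm at most $\eta$.*

To apply Lemma 3 on $X$, functions are extended to $\mathbb R^{12}$ by the nearest point projection onto $\mathrm{SO}(3)$ and a fixed cutoff. Note that $P_k$ and $\phi_k$ have the same value and differential at each node.

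Fix $\rho>0$. For $0<s\le\frac12$, let $\Sigma$ be the manifold of points $z=(R,G,u)$ with
$$
R\in\mathrm{SO}(3),\qquad G+G^T+sG^TG=0,\qquad \|G\|<2\rho,\qquad\|u\|<2\rho.
$$
Take nodes in $\Sigma$ with $\|G\|,\|u\|\le\rho$.

A function $D$ has *property (P)* if there is a uniform partition of unity $\sum_\nu\chi_\nu^2=1$ on $\Sigma$, with boundedly many terms, such that near the support of each $\chi_\nu$ either $D\ge c$ or
$$
D=D_0+\xi^TA\xi,\qquad q_i=\alpha_i\cdot\xi\quad\text{for all }i. \tag{15}
$$
Here $D_0\ge0$ is constant, the vectors $\xi,\alpha_i$ and the symmetric matrix $A$ are uniform and of bounded size, and $A\ge cI$.

**Lemma 4.** *Let $D$ be a polynomial with bounded degree and coefficients that has property (P). Then, for a constant $c'>0$, the polynomial $D-c'\sum_iq_i^2$ has a representation (11) of bounded degree. It uses the equations of $\Sigma$ and the inequalities $\rho^2-\|G\|^2\ge0$ and $\rho^2-\|u\|^2\ge0$. The same holds if $R$ or $u$ is omitted from the variables.*

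### 4.2 Boundary layers

This subsection is needed only when $m>1$, so the body is fully actuated. For $k\ge2$ with $t=kh$ small, we use the variables (5) with this value of $t$. The scaled step is then $s=1/k$.

**Shooting coordinates.** Parameterize the discrete extremals leaving $x_0$ by the scaled initial multiplier
$$\mu=(t^3\lambda_{0,R},\,t^2\lambda_{0,\Pi}).$$
Let $\sigma_k(\mu)$ and $w_k(\mu)$ be the scaled state and cost after $k$ steps. Let $\sigma_k^+(\mu)$ and $w_k^+(\mu)$ be those after $k+1$ steps, in the same scale, and let $u_k^*(\mu)$ be the last scaled control. At most $1/s+1$ steps of size $s$ are taken. These functions are therefore uniform near $\mu=0$, also with respect to $t$ regarded as an independent parameter.

At $t=0$ and $\mu=0$ the body is at rest, and the linearized integrator is
$$
\zeta'=\zeta+sJ^{-1}p,\qquad p'=p+sB\hat u. \tag{16}
$$
Its controllability Gramians over $k$ and $k+1$ steps are positive definite for each $k\ge2$, and have a positive definite limit as $k\to\infty$. Hence there is $a_0>0$ such that, for small $t$, the maps $\sigma_k$ and $\sigma_k^+$ are diffeomorphisms on $\|\mu\|<a_0$. Their inverses are uniform, with bounded Lipschitz constants, and
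$$c\|\mu\|^2\le w_k(\mu)\le C\|\mu\|^2.$$

Introduce coordinates $(\mu,v)$ for step $k$ by
$$y=\sigma_k(\mu),\qquad \hat u=u_k^*(\mu)+v.$$
The next state is $\sigma_k^+(\mu)+(0,sBv)=\sigma_k^+(\mu')$, where
$$
\mu'=\mu+sC_1v \tag{17}
$$
with a uniform matrix $C_1$. By (7) and (8), the derivative of $w_k^+\circ(\sigma_k^+)^{-1}$ in the direction $(0,Bv)$ is $u_k^*\cdot v$. Taylor's formula gives
$$
\tfrac12\|\hat u\|^2+\tfrac1s\big(w_k(\mu)-w_k^+(\mu')\big)=v^TA_1v,\qquad A_1=\tfrac12I-sA_2, \tag{18}
$$
with $A_2$ uniform.

At $t=0$ and $(\mu,v)=0$, the matrix $A_1$ is positive definite for each $k\ge2$. Indeed, $s\,v^TA_1v$ is then the amount by which the cost of the controls $(0,\dots,0,v)$ for (16) exceeds the least cost of reaching the same state. Optimal controls for (16) are affine in the step index, so they vanish identically if the first two vanish. The excess is thus positive for $v\ne0$.

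Since $A_1\to\frac12I$ as $k\to\infty$, we obtain $A_1\ge cI$ for all $k\ge2$, all small $t$, and all $(\mu,v)$ in a fixed ball.

**Selecting the optimal maneuvers.** The change from the scale of step $k$ to that of step $k+1$ is described by
$$
\Lambda=\mathrm{diag}\big[(1+s)^3I,\ (1+s)^2I\big],\qquad \vartheta=(1+s)^{-3}.
$$
We have $\vartheta\,w_{k+1}(\Lambda\mu')=w_k^+(\mu')$. The parameters $\mu_k^j$ of the $m$ chosen extremals satisfy $\mu^j_{k+1}=\Lambda\mu_k^j$ and $\|\mu_k^j\|\le Ct^2$. For small $\epsilon>0$, define
$$
g_k(\mu)=(\mu-\mu_k^1)\otimes\cdots\otimes(\mu-\mu_k^m),\qquad \omega_k=w_k-\epsilon\|g_k\|^2. \tag{19}
$$
By (17), $g_{k+1}(\Lambda\mu')=\Lambda^{\otimes m}(g_k(\mu)+sC_2v)$ with $C_2$ uniform. The matrix $\Theta=\vartheta(\Lambda^{\otimes m})^2$ satisfies
$$\Theta\ge(1+s)^{4m-3}I\ge(1+s)I.$$
The scaled defect of $\omega_k$ is
$$
\begin{aligned}
D^\omega&=\tfrac12\|\hat u\|^2+\tfrac1s\big(\omega_k(\mu)-\vartheta\,\omega_{k+1}(\Lambda\mu')\big)\\
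&=v^TA_1v+\epsilon\Big(g_k^T\tfrac{\Theta-I}{s}g_k+2g_k^T\Theta C_2v+s\,v^TC_2^T\Theta C_2v\Big).
\end{aligned} \tag{20}
$$
The matrix $(\Theta-I)/s$ is bounded and at least $I$. Thus, for each sufficiently small $\epsilon$, *$D^\omega$ is a quadratic form in $\xi=(g_k,v)$ whose matrix is uniform and uniformly positive definite.*

**Extension to all attitudes.** Constants are chosen in the following order, none of them depending on $\epsilon$.

1. Choose $a_1$ so that $\|\mu\|,\|\hat u\|\le2a_1$ puts $(\mu,v)$ in the ball above and gives $\|\Lambda\mu'\|<a_0$.
2. Choose $\ell>0$ so that $w_k\ge3\ell$ for $\|\mu\|\ge a_1$.
3. Choose $a_2,\rho\le a_1$ so that $\|\mu\|\le a_2$ and $\|\hat u\|\le2\rho$ imply $w_k(\mu)\le\ell$ and $w_{k+1}(\Lambda\mu')\le\ell$. Take $\rho$ small enough that $p$ determines $\hat G$ on $\Sigma$.
4. Choose $\tau<T/3$ so that $\ell\tau^{-3}\ge\mathcal J^*+2$. For $t\le2\tau$, require also that the preceding estimates hold, that $\|\mu_k^j\|\le a_2/4$, and that $tK,\,t^2K\le\rho$.

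We also take $\rho$ and $\tau$ so small that, in the scale $t=2h$, every two step trajectory from $x_0$ with $\|\hat G_1\|,\|\hat u_2\|<2\rho$ ends at a point $\sigma_2(\mu)$ with $\|\mu\|\le a_2$. Put $k_0=\lceil\tau/h\rceil$, and let $\epsilon$ be small enough that $\epsilon\|g_k\|^2\le\ell$.

Let $\kappa$ be smooth, concave and nondecreasing. Let it equal the identity on $(-\infty,\ell]$ and a constant $\bar\kappa$ on $[2\ell,\infty)$. For $2\le k\le k_0$, define
$$
\hat\phi_k=\kappa\circ\omega_k\circ\sigma_k^{-1},\qquad \phi_k^{\rm in}(R,\Pi)=t^{-3}\hat\phi_k(R,t\Pi), \tag{21}
$$
where $\hat\phi_k$ is extended by the constant $\bar\kappa$. The family $\hat\phi_k$ is uniform. By (8), $\phi_k^{\rm in}$ has value $\mathcal J_k^j$ and differential $\lambda_k^j$ at $x_k^j$.

Let $y'$ be the next state in the scale of step $k+1$. The defect of $\phi^{\rm in}$, multiplied by $t^3/s$, is
$$
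\hat D=\tfrac12\|\hat u\|^2+\tfrac1s\big(\hat\phi_k(y)-\vartheta\hat\phi_{k+1}(y')\big).
$$
We estimate it on three regions of $\Sigma$, using $(1-\vartheta)/s\ge1$.

For $\|\mu\|\le a_2$, the truncation is inactive and $\hat D=D^\omega$.

For $a_2/2\le\|\mu\|\le a_1$, we have $\|g_k\|\ge(a_2/4)^m$, so $D^\omega\ge c$. Concavity of $\kappa$ gives
$$
\hat D\ \ge\ \kappa'(\omega_k)D^\omega+\tfrac{1-\vartheta}{s}\big(\kappa(\omega_k)-\omega_k\kappa'(\omega_k)\big).
$$
The functions $\kappa'(\omega)$ and $\kappa(\omega)-\omega\kappa'(\omega)$ are nonnegative, and their sum has a positive lower bound. Hence $\hat D\ge c$.

At all remaining points $\hat\phi_k(y)=\bar\kappa\ge\hat\phi_{k+1}(y')$, so $\hat D\ge\bar\kappa$.

**Polynomial approximation.** The relations
$$\sigma_{k+1}(\Lambda\mu)=\sigma_k(\mu)+O(s),\qquad \omega_{k+1}(\Lambda\mu)=\omega_k(\mu)+O(s)$$
hold with all derivatives, and $\Lambda=I+O(s)$. Therefore $(\hat\phi_{k+1}-\hat\phi_k)/s$ is uniform, and the scaled nodes $y_k^j$ move by $O(s)$ per step.

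Apply Lemma 3 with $s_k=1/k$ and $l=3$ to obtain polynomials $\hat P_k$, and put $P_k^{\rm in}(R,\Pi)=t^{-3}\hat P_k(R,t\Pi)$. We have $y'=y+s\,\Xi(z)$, where $\Xi$ is a polynomial in $z=(R,\hat G,\hat u)$ with bounded degree and coefficients. The scaled defect of $\hat P_k$ is therefore a polynomial in $z$ with bounded degree and coefficients.

To verify (P), we use the following observation. If $\beta_1,\dots,\beta_m$ are uniform functions of $(\mu,v)$ and $\beta_j(\mu_k^j,0)=0$, then
$$
\beta_1\cdots\beta_m=\alpha\cdot\xi\quad\text{with $\alpha$ uniform.} \tag{22}
$$
Indeed, each $\beta_j$ is a uniform linear combination of the entries of $\mu-\mu_k^j$ and $v$. Every term of the expanded product contains an entry of $v$ or of $g_k$.

By (22), the node polynomials in $z$ have the form required in (15). For the node polynomials in $y$, write
$$
y_i'-y^j_{k+1,i}=(y_i-y^j_{k,i})+s\big(\Xi_i(z)-\Xi_i(z^j)\big).
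$$
Multiplying over $j$ and using (22) gives
$$
q_{k,i}(y)=\alpha_i\cdot\xi,\qquad q_{k+1,i}(y')=(\alpha_i+s\alpha_i')\cdot\xi,
$$
with $\alpha_i,\alpha_i'$ uniform. Replacing $\hat\phi$ by $\hat P$ thus adds to the matrix of (20) the symmetric part of
$$
\sum_i\Big[\frac{E_{k,i}(y)-\vartheta E_{k+1,i}(y')}{s}\,\alpha_i\alpha_i^T-\vartheta E_{k+1,i}(y')\,(2\alpha_i+s\alpha_i')\,\alpha_i'^T\Big].
$$
This matrix is uniform and of size $O(\eta)$. On the rest of $\Sigma$, the scaled defect changes by $O(\eta)$. Hence, for small $\eta$, *the scaled defects of $P^{\rm in}_k$ have property (P) for $2\le k<k_0$.*

**The first two steps.** The attitude $R_1=R_0F_0$ is fixed, and $u_1$ is an affine function of $G_1$. We use the scale $t=2h$ and the variables $(\hat G_1,\hat u_2)$. The state $x_2$ determines $F_1=R_1^TR_2$, and hence both controls. Each of the two step trajectories under consideration is therefore the extremal with parameter $\mu=\sigma_2^{-1}(y_2)$. Consequently
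$$
t^3\Big(\tfrac h2\|u_1\|^2+\tfrac h2\|u_2\|^2-P_2^{\rm in}(x_2)\Big)=\epsilon\|g_2\|^2-\sum_iq_{2,i}^2E_{2,i}. \tag{23}
$$
By (22), this polynomial has property (P) with $\xi=g_2$ when $\eta$ is small.

**The terminal layer and the end costs.** Replacing $\phi_k$ by $-\phi_{N-k}\circ\iota$ in (13) shows that the reversed sequences $\iota x^j_{N-k}$ are discrete extremals. The same construction applied to them gives $\phi_k^{\rm out}$ and $P_k^{\rm out}$. We use the same constants for both layers. Put $k_1=N-k_0$. At $x^j_{k_1}$, the function $\phi^{\rm out}_{k_0}\circ\iota$ has value $\mathcal J_N^j-\mathcal J^j_{k_1}$ and differential $-\lambda^j_{k_1}$.

The functions $\phi_{k_0}^{\rm in}$ and $\phi^{\rm out}_{k_0}\circ\iota$ converge, with all derivatives on compact sets, to bounded smooth functions $W_0$ and $W_1$. By (19) and (21), at every $x$ one of two alternatives holds. Either $W_0(x)\ge\mathcal J^*+2$, or some trajectory from the initial state of $b^*$ reaches $x$ at time $\tau$ with cost at most
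$$
W_0(x)+C\epsilon\min\{1,\ \min_j\|x-x^j(\tau)\|^2\}.
$$
Here $C$ does not depend on $\epsilon$. The corresponding statement holds for $W_1$. In particular, $W_0,W_1\ge-1$ for small $\epsilon$.

Consider any trajectory on $[\tau,T-\tau]$. If the first alternative holds at either end, the left side of (10) is at least $\mathcal J^*+1$. Otherwise the trajectory extends to a maneuver, and Lemma 2 bounds the left side below by $\mathcal J^*+(c-2C\epsilon)\Delta(x)^2$.

We now fix $\epsilon$ small enough that this coefficient is positive. Then *$W_0$ and $W_1$ are end costs on $[\tau,T-\tau]$.* The tolerance $\eta$ is chosen after $\epsilon$.

### 4.3 The interior of the maneuver

If $m>1$, take $[t_0,t_1]=[\tau,T-\tau]$ with the end costs just constructed. If $m=1$, take $[t_0,t_1]=[0,T]$, $k_0=0$, $k_1=N$, and the end costs of Lemma 2. In both cases the optimal maneuvers are disjoint on $[t_0,t_1]$.

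**Lemma 5.** *For any compact set of states and controls, there is a smooth function $\psi$ on $[t_0,t_1]\times X$ such that, on that set,*
$$
\begin{aligned}
\tfrac12\|u\|^2-\partial_t\psi-\langle d\psi,f(x,u)\rangle&\ge c\min_j\|(x,u)-(x^j(t),u^j(t))\|^2,\\
W_0(x)-\psi(t_0,x)&\ge c\min_j\|x-x^j(t_0)\|^2,\\
W_1(x)+\psi(t_1,x)-\mathcal J^*&\ge c\min_j\|x-x^j(t_1)\|^2.
\end{aligned} \tag{24}
$$
*Along $x^j$, the left sides vanish, $\psi=\mathcal J^j(t)$, and $d\psi=\lambda^j(t)$.*

We use $\Sigma$ with $s=h$ and $\rho=K$, parameterized by $(x,u)$, and choose the compact set to contain it.

The $m$ discrete extremals may have slightly different costs. Their excess is spread over the interior steps by setting
$$
\tilde{\mathcal J}_k^j=\mathcal J_k^j-\frac{k-k_0}{k_1-k_0}\big(\mathcal J_N^j-\bar{\mathcal J}\big).
$$
Take smooth cutoffs $\chi_j(t,x)$ with disjoint supports, equal to one near the graph of $x^j$. For $k_0\le k\le k_1$, define
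$$
\phi_k(x)=\psi(kh,x)+\sum_j\chi_j(kh,x)\big(\alpha_k^j+\beta_k^j\cdot(x-x_k^j)\big).
$$
Here $\alpha_k^j=\tilde{\mathcal J}_k^j-\psi(kh,x_k^j)$, and $\beta_k^j\in\mathbb R^{12}$ is the tangent vector representing $\lambda_k^j-d\psi(kh,x_k^j)$. Thus $\phi_k$ has value $\tilde{\mathcal J}_k^j$ and differential $\lambda_k^j$ at $x_k^j$.

The coefficients $\alpha_k^j,\beta_k^j$ are smooth functions of $(kh,x_k^j,\lambda_k^j,\tilde{\mathcal J}_k^j)$ that vanish along the curve $(t,x^j,\lambda^j,\mathcal J^j)$. The discrete curve and its difference quotients converge uniformly to this curve and its derivative. Hence the coefficients and their difference quotients tend to zero.

It follows that the defect of $\phi_k$, divided by $h$, differs from the first left side in (24) by $o(1)$ in $C^2$. By (7), it is stationary at the $j$th node, where its value is
$$
\frac{\mathcal J_N^j-\bar{\mathcal J}}{h(k_1-k_0)}\ge0.
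$$

Apply Lemma 3 with $s_k=h$ and $l=3$ to obtain polynomials $P_k$. The normalized defect keeps its value and differential at each node, and changes by $O(\eta)$ in $C^2$. For small $\eta$, its Hessian is uniformly positive definite on fixed neighborhoods of the nodes. It has a positive lower bound outside smaller neighborhoods. Taylor's formula gives (15), with $\xi$ local coordinates centered at a node. Thus *the normalized defects of $P_k$ have property (P) for $k_0\le k<k_1$.*

When $m>1$, the same argument applies to the two polynomials in $(R,G)$
$$
P_{k_0}^{\rm in}-P_{k_0},\qquad P_{k_1}+P_{k_0}^{\rm out}\circ\iota-\bar{\mathcal J}. \tag{25}
$$
They vanish with their differentials at the nodes. They are within $o(1)+O(\eta)$ in $C^2$ of the last two left sides in (24). Hence they also have property (P).

### 4.4 Exactness of the relaxation

Lemma 4 now applies to every polynomial for which (P) has been verified. We check that its representations can be used in (12).

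Scaling does not change degrees. The scaled inequalities are nonnegative combinations of $1$ and the bounds in (6). Substitution of (3) increases degrees by a bounded factor.

For invertible $B$, the equations (2) and (3) of a step say that $(R_k,F_k,F_{k+1})\in\mathrm{SO}(3)^3$, and they express $R_{k+1}$ and $u_{k+1}$ polynomially in these matrices. Any polynomial identity of bounded degree on their solution set is therefore a combination of them of bounded degree. This transfers the representations for the reversed problem through $\iota$.

Finally, the Cauchy–Schwarz inequality for $L_k$ gives
$$
L_k(a^2)=0\ \Longrightarrow\ L_k(aa')=0\qquad(\deg a,\ \deg a'\le r). \tag{26}
$$
If $a$ is an entry of the difference between $R_1$ and its known value, then $L_1(a^2)=L_0(a^2)=0$. So $R_1$ may be replaced by that value under $L_1$. Also, $L_0(\|u_1\|^2)$ equals $L_1$ applied to the corresponding polynomial in $G_1$. This justifies the use of (23), and the last two steps are treated in the same way.

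For $m>1$, telescoping gives
$$
\begin{aligned}
\sum_{k=1}^N\tfrac h2\|u_k\|^2-\bar{\mathcal J}
={}&\Big[\sum_{k\le k_0}\tfrac h2\|u_k\|^2-P^{\rm in}_{k_0}(x_{k_0})\Big]+\big[P^{\rm in}_{k_0}-P_{k_0}\big](x_{k_0})\\
&+\Big[\sum_{k_0<k\le k_1}\tfrac h2\|u_k\|^2+P_{k_0}(x_{k_0})-P_{k_1}(x_{k_1})\Big]\\
&+\big[P_{k_1}+P^{\rm out}_{k_0}\circ\iota-\bar{\mathcal J}\big](x_{k_1})+\Big[\sum_{k>k_1}\tfrac h2\|u_k\|^2-P^{\rm out}_{k_0}(\iota x_{k_1})\Big].
\end{aligned} \tag{27}
$$
Each bracket is a sum of positive multiples of polynomials with property (P). For $m=1$ only the middle bracket occurs, since $P_0(x_0)=0$ and $P_N(x^d)=\bar{\mathcal J}$.

For a bounded order $r$, every feasible point of (12) therefore has cost at least $\bar{\mathcal J}$. Since $\bar{\mathcal J}\ge\mathcal J_N(b)$, this proves (a).

At a minimizer of (6), all these polynomials vanish. By (15) and the choices of $\xi$, this happens only at nodes. This proves (b).

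To prove (c), let $(L_k)$ be optimal. We increase $r$ by a bounded amount whenever necessary. Call a polynomial $a$ *null* if $L_k(a^2)=0$. By (26), sums and multiples of null polynomials of bounded degree are null. Equality in (27), together with Lemma 4, shows that all node polynomials used above are null.

For each $k$, every entry of $(R_k,F_k)$, or every entry of $\iota(R_k,F_k)$, thus satisfies a monic univariate equation of bounded degree modulo null polynomials. Polynomials in these entries reduce to a space of bounded dimension, so each satisfies such an equation too. The controls are polynomials in consecutive states. Hence every variable of step $k$ has a null monic univariate polynomial of bounded degree.

Up to any prescribed bounded degree, $L_k$ therefore factors through a real algebra of bounded dimension, and it is nonnegative on squares there. It vanishes on nilpotent elements by the Cauchy–Schwarz inequality. It vanishes on the factors isomorphic to $\mathbb C$, where every element is a square. It is thus integration against a probability measure with boundedly many atoms. Testing (12) with idempotents shows that these atoms satisfy the constraints.

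Measures with boundedly many atoms are determined by their moments of bounded degree. Consecutive measures therefore have the same marginal on their common variables, and they glue to a probability measure on discrete maneuvers. Its mean cost is $\mathcal J_N(b)$, so it is supported on global minimizers. Conversely, every convex combination of evaluations at minimizers is optimal, by (a). This completes the proof of the theorem. ∎

## 5 Large Angle Maneuvers of a Nearly Spherical Body

In this example regularity holds for all pairs of attitudes. First take $J=B=I$, $M=0$, $T=1$, and zero momentum at both ends. Then $u=\dot\Omega$.

Let $\theta\in[0,\pi]$ be the rotation angle between the two attitudes, and put $\nu(t)=6\theta t(1-t)$. Write $\Omega=\|\Omega\|e$ where $\Omega\neq0$. Integration by parts gives
$$
\mathcal J=6\theta^2+\frac12\int_0^1\Big[\Big(\frac{d}{dt}\big(\|\Omega\|-\nu\big)\Big)^2+\|\Omega\|^2\|\dot e\|^2\Big]dt+12\theta\Big(\int_0^1\|\Omega\|\,dt-\theta\Big). \tag{28}
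$$
The last term is nonnegative, since $\theta$ is the distance between the attitudes. The optimal maneuvers are therefore the eigen-axis rotations $\Omega=\nu e$ with $e$ constant. There are two of them when $\theta=\pi$.

Suppose that $\Phi_{12}$ is singular along one of them. Then there is a linearized extremal with $\delta x(0)=\delta x(1)=0$ and zero second variation, and $\delta u\neq0$ by (9). For $\theta=0$ this is impossible, since the second variation is $\|\delta u\|_{L^2}^2$.

For $\theta>0$, apply (28) to a curve of maneuvers tangent to $\delta u$. Its excess cost vanishes to second order, which forces $\delta\Omega=\nu\,\delta e$ for a constant vector $\delta e\perp e$. The terminal attitude then varies by the derivative of the exponential map at $\theta S(e)$ in the direction $\theta S(\delta e)$. This derivative is nonsingular for $\theta<2\pi$. Hence $\delta e=0$, a contradiction.

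All rest to rest boundary conditions are therefore regular, and they form a compact set. Lemma 1(b), time scaling, and the theorem give the following result.

**Corollary.** *There is $\eta_0>0$ with the following property. Let the body be fully actuated, let $M$ be polynomial, and suppose that*
$$\|J-I\|\le\eta_0,\qquad \|B-I\|\le\eta_0,\qquad T^2\|M\|_{C^2}\le\eta_0.$$
*Then, for each sufficiently large $K$, there are $r$ and $N_0$ such that the relaxation of order $r$ is exact for all $N\ge N_0$, all pairs of attitudes, and all initial and terminal momenta of norm at most $\eta_0/T$.*

By the topological argument of the Introduction, this family always contains boundary conditions with several optimal maneuvers.

## 6 Conclusions

The discrete optimal attitude control problem of [1], with a polynomial potential and inactive bounds, is shown to be equivalent to a semidefinite program of size $O(N)$. The equivalence holds on fine meshes, uniformly over compact sets of regular boundary conditions. The program needs no initial guess, and its solutions describe all global minimizers. For a fully actuated body the result covers almost every boundary condition, as well as the ties at which $\Phi_{12}$ remains nonsingular.

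The proof gives no explicit values of $r$ or $N_0$, and it does not show that the order two used in [5,6] suffices. Active bounds, ties for underactuated bodies, and singular sensitivity matrices are not covered. In particular, the axially symmetric pendulum with two torques in [1] is excluded, because its conserved momentum makes $\Phi_{12}$ singular.

## Appendix

**Division by the node polynomials.** Let $\mathcal I_i$ denote Hermite interpolation in the variable $z_i$ at the $2m$ roots of $q_i^2$. Then
$$\phi=\mathcal I_i\phi+q_i^2\mathcal D_i\phi,$$
where $\mathcal D_i\phi$ is a divided difference. The Hermite–Genocchi formula expresses divided differences as integrals of derivatives of $\phi$ at convex combinations of the arguments. Both operators therefore preserve uniformity and depend in a Lipschitz way on the nodes, even when nodes coincide.

Applying this in each variable in turn gives
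$$
\phi=\mathcal I\phi+\sum_iq_i^2\,\mathcal T_i\phi,\qquad \mathcal I=\prod_i\mathcal I_i,\qquad \mathcal T_i=\mathcal D_i\,\mathcal I_{i-1}\cdots\mathcal I_1. \tag{29}
$$
The function $\mathcal I\phi$ is a polynomial of degree less than $2m$ in each variable. The $\mathcal I_i$ commute, so $\mathcal I$ annihilates the ideal of smooth functions generated by the $q_i^2$. Each $\mathcal T_i$ maps polynomials to polynomials without increasing the degree.

**Proof of Lemma 3.** Let $\mathcal B$ be a tensor product Bernstein operator on the cube. As its degree increases, $\mathcal B\phi\to\phi$ in $C^l$, uniformly on bounded subsets of $C^{l+2}$. Use (29) with the nodes of index $k$, and define
$$
P_k=\mathcal I\phi_k+\sum_iq_{k,i}^2\,\mathcal B\mathcal T_{k,i}\phi_k,\qquad E_{k,i}=(\mathcal B-\mathrm{id})\,\mathcal T_{k,i}\phi_k.
$$
The family $\mathcal T_{k,i}\phi_k$ is uniform. Under the additional hypothesis, so is $(\mathcal T_{k+1,i}\phi_{k+1}-\mathcal T_{k,i}\phi_k)/s_k$. Since $\mathcal B$ is linear, one sufficiently large degree gives all the estimates. ∎

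**Proof of Lemma 4.** We use Putinar's theorem [14] with the degree bound of [15]. A polynomial that is at least $c>0$ on the ball $\|z\|\le a$ can be written as $\varsigma_0+\varsigma_1(a^2-\|z\|^2)$, with sums of squares $\varsigma_0,\varsigma_1$. Their degrees are bounded in terms of $a$, $c$, the number of variables, and bounds on the degree and coefficients of the polynomial.

Put $D_1=D-c_1\sum_iq_i^2$ with $c_1>0$ small. Where $D\ge c$, the function $D_1$ has a uniform square root. Where (15) holds,
$$
D_1=D_0+\Big\|\Big(A-c_1\sum_i\alpha_i\alpha_i^T\Big)^{1/2}\xi\Big\|^2.
$$
Multiplying by $\chi_\nu^2$ and summing expresses $D_1$ on $\Sigma$ as a sum of boundedly many squares of uniform functions.

Let $Z\subset\Sigma$ be the set where $\|G\|,\|u\|\le\rho$. The symmetric matrix equations $R^TR-I=0$ and $G+G^T+sG^TG=0$ have surjective differential on $Z$, uniformly for $0\le s\le\frac12$, because $I+sG$ is orthogonal. A tubular neighborhood of fixed width and Taylor's formula therefore give
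$$D_1=\sum_\nu a_\nu^2+\sum_le_lb_l$$
near $Z$ in the ambient space, with uniform $a_\nu,b_l$.

Let $\gamma_1,\gamma_2$ be the two inequality constraints. Let $\beta$ be a smooth function that is positive on $(-\infty,0)$ and zero elsewhere. With $\det R-1$ included among the $e_l$, put
$$
Y=\sum_le_l^2-\beta(\gamma_1)^2\gamma_1-\beta(\gamma_2)^2\gamma_2.
$$
Consider the cube of half width $a=(3+2\rho^2)^{1/2}$. On this cube, $Y$ has a positive lower bound outside any neighborhood of $Z$ of fixed width. There, for large $C$,
$$D_1=\big(\sqrt{D_1+CY}\big)^2-CY.$$
This has the form (11) with uniform functions in place of polynomials. A second partition of unity now gives, on the whole cube,
$$
D=c_1\sum_iq_i^2+\sum_\nu\gamma_\nu a_\nu^2+\sum_le_lb_l,
$$
with boundedly many uniform functions $a_\nu,b_l$.

Replace these functions by the polynomials $\tilde a_\nu,\tilde b_l$ supplied by Lemma 3, and put
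$$
E=D-c_1\sum_iq_i^2-\sum_\nu\gamma_\nu\tilde a_\nu^2-\sum_le_l\tilde b_l.
$$
This is a polynomial of bounded degree. By (14), it lies in the smooth ideal generated by the $q_i^2$, and it can be made arbitrarily small together with any prescribed number of derivatives.

By (29), $E=\sum_iq_i^2\,\mathcal T_iE$. The $\mathcal T_iE$ are polynomials, and we may arrange that $|\mathcal T_iE|\le c_1/2$ on the cube. Hence
$$
D-\frac{c_1}{4}\sum_iq_i^2=\sum_i\Big(\frac{3c_1}{4}+\mathcal T_iE\Big)q_i^2+\sum_\nu\gamma_\nu\tilde a_\nu^2+\sum_le_l\tilde b_l.
$$
Apply Putinar's theorem to each coefficient $3c_1/4+\mathcal T_iE\ge c_1/4$. The identity
$$a^2-\|z\|^2=\gamma_1+\gamma_2-\operatorname{tr}[R^TR-I]$$
then gives the required representation. If $R$ or $u$ is omitted, the corresponding terms are dropped throughout. ∎

**Proof of Lemma 5.** The idea of lowering the cost slightly and then smoothing away from the optimal trajectories is used by Bernard [16] for the stationary Hamilton–Jacobi equation.

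Let $d(t,x)$ be bounded and smooth. Let it equal $\|x-x^j(t)\|^2$ near the graph of $x^j$, and be bounded below by a positive constant elsewhere. For $\varepsilon>0$, define
$$
V(t,x)=\inf_u\Big\{\int_t^{t_1}\big(\tfrac12\|u\|^2-\varepsilon d\big)\,dt'+W_1(x(t_1))-\varepsilon d(t_1,x(t_1))\Big\},
$$
where the trajectory starts from $x$ at time $t$. Minimizers exist. They satisfy the normal maximum principle, since the terminal state is free. Their controls are therefore locally uniformly bounded, and $V$ is locally Lipschitz.

Along any trajectory $d\le C\Delta(x)^2$. For small $\varepsilon$, inequality (10) thus remains true, with a smaller constant, after subtracting $\varepsilon d$ from the running cost and from both end costs. Concatenation with $x^j$ shows that $x^j$ is the unique minimizer for $V(t,x^j(t))$, with quadratic growth in the uniform norm.

We claim that $V$ is smooth near the graph of $x^j$. Parameterize the extremals of the perturbed problem by their terminal states. Suppose that the map from the terminal state to the state at time $t$ is singular at $x^j(t_1)$. Then there is a linearized extremal with $\delta x(t)=0$ and $\delta x(t_1)\ne0$ that satisfies the linearized transversality condition. Its second variation is zero, which contradicts quadratic growth. The map is therefore a local diffeomorphism. By uniqueness and weak compactness, minimizers from points near $(t,x^j(t))$ end near $x^j(t_1)$. Hence $V$ is locally the cost of a smooth family of extremals, as claimed.

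Put $\psi_0=\mathcal J^*-V$. Dynamic programming and the perturbed form of (10) give
$$
-\partial_t\psi_0-H(x,d\psi_0)\ge\varepsilon d\quad\text{a.e.},\qquad
W_0-\psi_0(t_0,\cdot)\ge\varepsilon d,\qquad
W_1+\psi_0(t_1,\cdot)-\mathcal J^*=\varepsilon d.
$$
The Hamiltonian is convex in $\lambda$. Convolution in charts, with one sided kernels near $t_0$ and $t_1$, and a partition of unity give a smooth function $\psi_1$. On a given compact set, $\psi_1$ is arbitrarily close to $\psi_0$ and satisfies the same inequalities up to an arbitrarily small error.

Take a cutoff $\chi$ that equals one near the graphs and is supported where $\psi_0$ is smooth. Put $\psi=\chi\psi_0+(1-\chi)\psi_1$. The errors occur only where $d$ has a positive lower bound. By convexity, $\psi$ satisfies all three inequalities with $\varepsilon/2$ in place of $\varepsilon$.

The first left side in (24) equals
$$
\tfrac12\|u-B^T\partial_\Pi\psi\|^2-\partial_t\psi-H(x,d\psi).
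$$
Along $x^j$, its time integral and the two end terms add up to zero, by equality in (10). All three are nonnegative, so each vanishes. In particular $u^j=B^T\partial_\Pi\psi$ along $x^j$, and (24) follows.

Stationarity in $x$ shows that $d\psi(t,x^j(t))$ solves the adjoint equation with initial value $dW_0=\lambda^j(t_0)$. It therefore equals $\lambda^j(t)$. Integration along $x^j$ gives $\psi=\mathcal J^j(t)$. ∎
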